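# The Semi-Convergence of LSQR for Linear Discrete Ill-Posed Problems: the Clustered Singular Value Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia extended his regularization theory of LSQR to matrices with multiple singular values that decay fast enough. We let each multiple singular value split into a cluster whose width is at most $\varepsilon\le 1/2$ times the gap to the next one. We assume exact arithmetic, small Gaussian white noise, a fine discretization and the Picard model with exponent $\beta$. The $i$th cluster has about $ci^d$ members and lies at $\rho^{1-i}$ with $\rho>1$, or at $i^{-\alpha}$ with $2\alpha>d+1$ and $2\alpha\beta>1$. With any prescribed probability less than one, the best LSQR iterate is then as accurate as the best truncated SVD solution, up to a factor independent of $\varepsilon$ and $c$. Our main results locate this iterate when the clusters are evenly spread. For geometric decay its index is given by an explicit recursion, up to bounded shifts of two parameters. For power law decay we determine the index up to a constant factor. The lower bounds apply to every vector in the Krylov subspace. We also estimate the step up to which the Ritz values and low rank approximations of the multiple singular value case persist.

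## 1. Introduction and Preliminaries

We study the discrete ill-posed problem
$$
\min_x\|Ax-b\|,\qquad b=b_{true}+e,\qquad b_{true}=Ax_{true},\tag{1.1}
$$
where $A\in\mathbb R^{m\times n}$ has full column rank and $e\sim\mathcal N(0,\eta^2I)$ with $\eta>0$. Noise dominates the naive solution $z=A^\dagger b$. The truncated SVD (TSVD) method keeps only the leading terms of the SVD expansion of $z$. We write $E_{tsvd}$ for its smallest error over all truncation points.

LSQR [17] regularizes by stopping early. Its iterate $x_k$ minimizes the residual norm over
$$
\mathcal K_k=\operatorname{span}\{A^Tb,\dots,(A^TA)^{k-1}A^Tb\}.
$$
The *semi-convergence index* $k^*$ is an index that minimizes $\|x_k-x_{true}\|$, and $E_{lsqr}$ is the minimum. In the terminology of Huang and Jia [6], LSQR has the *full regularization* if it is as accurate as the best TSVD solution. In this paper that comparison is always up to a constant factor.

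The problem is severely ill-posed if the singular values decay like $\rho^{-i}$. If they decay like $i^{-\alpha}$, it is moderately ill-posed for $\alpha>1$ and mildly ill-posed for $1/2<\alpha\le1$. Jia treated simple singular values in [8, 9] and multiple ones in [10]. The key observation of [10] is that LSQR sees each distinct singular value $\sigma_i$ only once.

From this, [10, Theorems 5.1–5.3] concludes that for $k\le k^*$ Golub–Kahan bidiagonalization gives near best rank $k$ approximations to a reduced matrix, and that the Ritz values interlace the $\sigma_i$. The full regularization is inferred from these two properties. The interlacing result requires $\rho\ge1+\sqrt6/2$, or a condition on $\alpha$ that excludes $\alpha\le1$. On the position of $k^*$, [10, Theorem 4.2] states that $k^*\le k_0$, where $k_0$ is the transition point at which the noise overtakes the signal.

This reduction needs exact equality of singular values. Multiplicities usually come from a symmetry. For example, the Poisson kernel on the sphere has singular values $\rho^{1-i}$ with multiplicities $2i-1$. A perturbation that breaks the symmetry turns these into clusters. We therefore ask: *Does LSQR keep the full regularization when multiple singular values split, and at which step does it then semi-converge?*

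The accuracy of conjugate gradients (CG) under deterministic noise was analyzed by Nemirovskii [13] and Hanke [5]. Under white noise, Hucker and Reiß [7] proved minimax rates for interpolated iterates and polynomially decaying spectra. Upper bounds on iteration counts for decaying spectra go back to Nemirovskii and Polyak [14]; see also [3, Chapter 7]. Velikanov and Yarotsky [21] constructed noise-free power law examples that attain the corresponding rates.

Clusters are known to change Ritz values and to delay CG [2, 4, 16, 20]. Musco, Musco and Sidford [12] constructed spectra for which approximation on tiny intervals around the eigenvalues requires a degree that is a power of the condition number; see also Sinha [18]. For a fixed number of spectral bands, Kelner et al. [11] found the worst case complexity up to logarithmic factors. Their lower bound requires each band to have condition number at least two. Soliman, Cumaru and Heinlein [19] give recursive upper bounds for several clusters. These works on clusters do not treat the semi-convergence index of a noisy problem.

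We answer the question for the model of Section 2. It uses the decay laws and the Picard condition of [10], with clusters of relative width at most $\varepsilon\in[0,1/2]$ and sizes $c_i\asymp ci^d$. Put $L=\log(1/\varepsilon)$. For small noise and a fine discretization, the following hold with any prescribed probability less than one. The lower bounds on $k^*$ require evenly spread clusters, which is no restriction when $\varepsilon=0$.

1. $E_{lsqr}\le CE_{tsvd}$ for every $\rho>1$, and for every $\alpha>(d+1)/2$ with $2\alpha\beta>1$. For bounded multiplicities this includes mildly ill-posed problems.

2. For severely ill-posed problems, with $\ell=\sqrt{L/(2\log\rho)}$ and the explicit function $N$ of (4.1),
$$
N(k_0-C,\ell+C)\le k^*\le N(k_0+C,\ell-C).
$$
For split pairs this gives $k^*=k_0+\big(k_0-\sqrt{L/\log\rho}\big)_++O(1)$. For large clusters $k^*$ can be exponential in $k_0$.

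3. For moderately and mildly ill-posed problems,
$$
k^*\asymp k_0^{\alpha/(\alpha+1)}+\min\Big\{(k_0/L)^\alpha,\ (ck_0^{d+1})^{\alpha/(\alpha+d+1)}\Big\}.
$$
In the setting of [10], where $\varepsilon=0$, this replaces $k^*\le k_0$ by $k^*\asymp k_0^{\alpha/(\alpha+1)}$. That exponent agrees with the deterministic rates of [14, 21].

Results 2 and 3 are the main contribution. Result 1 is needed for them, and its proof adapts the residual polynomial estimates of [5, 7, 13]. Our upper bounds use the classical device of spending extra roots on large eigenvalues to cancel the growth caused by small ones [1, 11, 15, 19]. The lower bounds come from Lagrange interpolation at suitably distributed singular values.

Section 2 sets up the model. Section 3 proves result 1 and two criteria for locating $k^*$. Sections 4 and 5 prove results 2 and 3. Section 6 treats Ritz values and rank $k$ approximations, and Section 7 concludes.

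All norms are 2-norms, arithmetic is exact, and $y_+=\max\{y,0\}$.

## 2. The clustered model and the TSVD method

Let $t_1\ge\dots\ge t_n>0$ be the squared singular values of $A$. We write $b_l$ and $e_l$ for coordinates along the left singular vectors, and $(x)_l$ for coordinates along the right ones. For an index set $F$, $\|\cdot\|_F$ is the norm of the coordinates in $F$. The nominal singular values are
$$
\sigma_i=\rho^{1-i}\quad(\rho>1)\qquad\text{or}\qquad\sigma_i=i^{-\alpha},
$$
and $\lambda_i=\sigma_i^2$. We call these the *geometric case* and the *power case*. Put $h(K)=1$ in the first and $h(K)=K$ in the second.

The indices are split into consecutive clusters $I_1,\dots,I_s$ of sizes $c_1,\dots,c_s$. The symbols $I_{\le K}$, $I_{\ge K}$, etc. denote unions of clusters. For some $0\le\varepsilon\le1/2$, $c,\kappa\ge1$, $d\ge0$ and $\beta>0$ we assume throughout that
$$
\lambda_i-\varepsilon(\lambda_i-\lambda_{i+1})\le t_l\le\lambda_i\qquad(l\in I_i),\tag{2.1}
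$$
$$
ci^d/\kappa\le c_i\le ci^d,\tag{2.2}
$$
$$
\sigma_i^{1+\beta}/\kappa\le\|b_{true}\|_{I_i}\le\kappa\sigma_i^{1+\beta}.\tag{2.3}
$$
In the power case we also assume $2\alpha>d+1$ and $2\alpha\beta>1$. These two conditions say that the Frobenius norm of $A$ and the norm of $x_{true}$ stay bounded as $s\to\infty$.

Exact multiplicity is the case $\varepsilon=0$, for which $L=\infty$. Any bounded sequence of multiplicities satisfies (2.2) with $d=0$. We call the clusters *evenly spread* if
$$
t_l-t_{l+1}\ge\frac{\varepsilon(\lambda_i-\lambda_{i+1})}{\kappa c_i}\qquad(l,l+1\in I_i).\tag{2.4}
$$

The noise in $I_i$ has mean square $c_i\eta^2$. We therefore define the transition point $k_0$ as the largest $k$ with $\sigma_k^{2+2\beta}\ge ck^d\eta^2$.

Fix $0<\delta<1$. Constants, including those implied by $\lesssim$, $\asymp$ and $O$, depend only on $\rho$ or $\alpha$, on $\beta,d,\kappa,\delta$, and on a factor $M$ where one appears. They do not depend on $\varepsilon,c,\eta,m,n,s$. Within proofs, $C_1$, $C_2$ and $H$ are large parameters, and other constants do not depend on them until they have been fixed. Small noise and a fine discretization mean that
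$$
k_0>C,\qquad s\ge k_0+Ch(k_0)\tag{2.5}
$$
for a sufficiently large constant $C$. We assume this from now on.

The abbreviation w.h.p. means "with probability at least $1-\delta'$, for any prescribed $\delta'>0$, with constants depending on $\delta'$". Each theorem uses a bounded number of such statements, so we may take $\delta'$ to be a fixed fraction of $\delta$. Upper bounds on random quantities come from Markov's inequality. Lower bounds come from the following standard estimate.

**Lemma 2.1.** *Let $y=b$ or $y=e$, let $F\neq\emptyset$, and put $W=\mathbb E\|y\|_F^2$. Then $\mathbb P(\|y\|_F^2\le\xi^2W)\le2\xi$ for every $\xi>0$.*

*Proof.* For $u>0$,
$$
\mathbb E\exp(-u\|y\|_F^2)=(1+2u\eta^2)^{-|F|/2}\exp\Big(-\frac{u\|\mathbb Ey\|_F^2}{1+2u\eta^2}\Big)\le(1+2uW)^{-1/2}.
$$
Apply Markov's inequality with $u=1/(2\xi^2W)$. ∎

Define
$$
R^2=h(k_0)\sigma_{k_0}^{2\beta},\qquad V(K)=\frac{\eta^2cK^dh(K)}{\lambda_K},\qquad Z_K=\bigcup_{K\le i<K+h(K)}I_i,\qquad\bar\beta=\lceil1+\beta\rceil.
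$$
By the definition of $k_0$, we have $V(k_0)\asymp R^2$ and $h(K)\sigma_K^{2\beta}\lesssim V(K)$ for $K\ge k_0$. Also $\lambda_i/2\le t_l\le\lambda_i$ on $I_i$, so $\|x_{true}\|_{I_i}\asymp\sigma_i^\beta$. Splitting the sums at cluster $K$ and summing geometric or power series gives
$$
\sum_l\frac{\eta^2t_l}{(t_l+\lambda_K)^2}\lesssim V(K),\qquad
\sum_l(x_{true})_l^2\Big(\frac{\lambda_K}{t_l+\lambda_K}\Big)^{\bar\beta}\lesssim h(K)\sigma_K^{2\beta}.\tag{2.6}
$$

**Proposition 2.2.** *W.h.p., $\|A^\dagger e\|_{I_{\le k_0}}\lesssim R$ and $E_{tsvd}\asymp R$. For each fixed $K\ge k_0$ with $K+h(K)\le s$, w.h.p.*
$$
\sum_{l\in I_{\ge K}}t_lb_l^2\lesssim\lambda_K^2V(K),\qquad\|b\|_{Z_K}^2\gtrsim\lambda_KV(K).\tag{2.7}
$$

*Proof.* The bound on $A^\dagger e$ and the first bound in (2.7) follow from (2.6) and Markov's inequality. The second follows from Lemma 2.1, because $|Z_K|\eta^2\gtrsim\lambda_KV(K)$.

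Truncation after $I_{k_0}$ therefore has error $\lesssim R$. Conversely, any truncation either keeps all of $Z_{k_0}$ or discards all of $Z_{k_0+h(k_0)}$. In the first case its error is at least $\|e\|_{Z_{k_0}}/\sigma_{k_0}$, which is $\gtrsim R$ w.h.p. by Lemma 2.1. In the second case its error is $\gtrsim R$ by (2.3). ∎

## 3. The LSQR algorithm and its regularization ability

We use the following standard facts; see [5, Chapter 2]. Almost surely all $b_l\ne0$. Then
$$
x_k=z-r_k(A^TA)z,\qquad r_k(t)=\prod_{j=1}^k\Big(1-\frac t{(\theta_j^{(k)})^2}\Big),
$$
where $\theta_1^{(k)}>\dots>\theta_k^{(k)}>0$ are the Ritz values. Among polynomials $p$ of degree at most $k$ with $p(0)=1$, the polynomial $r_k$ minimizes $\sum_lp(t_l)^2b_l^2$. It is orthogonal to all polynomials of lower degree with respect to
$$
\langle f,g\rangle=\sum_lt_lb_l^2f(t_l)g(t_l).
$$
The iteration ends when $r_k$ vanishes at every $t_l$.

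Put $D_k=-r_k'(0)$. The product formula shows that $1/D_k\le(\theta_k^{(k)})^2$ and
$$
(1-D_kt)_+\le r_k(t)\le\exp(-D_kt)\qquad\text{for }0\le t\le(\theta_k^{(k)})^2.\tag{3.1}
$$
The CG recurrence can be written as
$$
r_k=r_{k-1}-(D_k-D_{k-1})\,t\,g,\qquad D_k-D_{k-1}=\frac{\langle g,g\rangle}{\langle tg,g\rangle},\tag{3.2}
$$
where $g$ is the convex combination of $r_0,\dots,r_{k-1}$ with weights proportional to $1/\langle r_j,r_j\rangle$.

**Theorem 3.1.** *Under (2.1)–(2.3) and (2.5), w.h.p. $E_{lsqr}\lesssim R\asymp E_{tsvd}$.*

*Proof.* Write $\lambda_*=\lambda_{k_0}$. Let $k$ be the first index with $D_k\ge1/(2\lambda_*)$. It exists because the last residual polynomial vanishes at $t_n\le\lambda_*$. By (3.1), the polynomial $g$ in (3.2) satisfies $1/2\le g\le1$ on $[0,\lambda_*]$. Hence
$$
\langle g,g\rangle\le\sum_{I_{\ge k_0}}t_lb_l^2+\frac{\langle tg,g\rangle}{\lambda_*},\qquad
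\langle tg,g\rangle\gtrsim\lambda_*^2\|b\|_{Z_{k_0}}^2.
$$
By (2.7), w.h.p. $D:=D_k\asymp1/\lambda_*$.

Let $r=r_k$, and let $\vartheta$ be its smallest root. Following Nemirovskii, we use $\langle r,r/(\vartheta-t)\rangle=0$. Together with $r(t)\le1-t/\vartheta$ on $[0,\vartheta]$ and (3.1), it gives
$$
\sum_{t_l>\vartheta}r(t_l)^2b_l^2
\le\sum_{t_l>\vartheta}\frac{t_lr(t_l)^2b_l^2}{t_l-\vartheta}
=\sum_{t_l<\vartheta}\frac{t_lr(t_l)^2b_l^2}{\vartheta-t_l}
\le\sum_lDt_l\exp(-Dt_l)b_l^2.
$$
On $(1/D,\vartheta]$ we have $r(t)^2\le Dt\exp(-Dt)$. Therefore
$$
\sum_{t_l>1/D}r(t_l)^2b_l^2\le2\sum_lDt_l\exp(-Dt_l)b_l^2.\tag{3.3}
$$

The $l$th coordinate of $x_k-x_{true}$ is
$$
\frac{e_l-r(t_l)b_l}{\sqrt{t_l}}=\frac{(1-r(t_l))e_l}{\sqrt{t_l}}-r(t_l)(x_{true})_l.
$$
Its square is at most $2e_l^2/t_l+2Dr(t_l)^2b_l^2$ if $t_l>1/D$, and at most $2D^2t_le_l^2+2(x_{true})_l^2$ otherwise. Now use (3.3), $b_l^2\le2t_l(x_{true})_l^2+2e_l^2$ and $D\asymp1/\lambda_*$. We get
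$$
\|x_k-x_{true}\|^2\lesssim\sum_l\frac{t_le_l^2}{(t_l+\lambda_*)^2}+\sum_l(x_{true})_l^2\Big(\frac{\lambda_*}{t_l+\lambda_*}\Big)^{\bar\beta}.
$$
By (2.6), this is $\lesssim R^2$ w.h.p. ∎

To bound $k^*$ from above, we must show that all later iterates are worse than this one.

**Lemma 3.2.** *There is an integer constant $\bar C$ with the following property. Let $K=k_0+\bar Ch(k_0)$, and let $p$ be a nonrandom polynomial with $p(0)=1$ and*
$$
|p(t_l)|\le\min\{1,(\lambda_K/\lambda_i)^{\bar\beta}\}\qquad(l\in I_i,\ 1\le i\le s).\tag{3.4}
$$
*Then w.h.p. $k^*<\deg p$.*

*Proof.* Put $K_1=k_0+C_1h(k_0)$ and $K_2=K_1+h(K_1)$, and take $\bar C$ so large that $K\ge K_2$. Then
$$
\mathbb E\sum_{I_{<K_2}}p(t_l)^2b_l^2
\le\sum_{i<K_2}\Big(\frac{\lambda_K}{\lambda_i}\Big)^{2\bar\beta}(\kappa^2\lambda_i^{1+\beta}+c_i\eta^2)
\lesssim\Big(\frac{\lambda_K}{\lambda_{K_1}}\Big)^{2\bar\beta}\lambda_{K_1}V(K_1).
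$$
If $\bar C$ is large in terms of $C_1$, then by (2.7) the random sum on the left is w.h.p. at most $\frac12\|b\|_{Z_{K_1}}^2$.

Write $F=I_{\ge K_1}$. For every $k\ge\deg p$, minimality of $r_k$ gives
$$
\sum_Fr_k(t_l)^2b_l^2\le\sum_lp(t_l)^2b_l^2\le\|b\|_F^2-\tfrac12\|b\|_{Z_{K_1}}^2.
$$
Since $r^2\ge1-2(1-r)$ and $(1-r_k(t_l))b_l=\sqrt{t_l}\,(x_k)_l$, it follows that
$$
\tfrac14\|b\|_{Z_{K_1}}^2\le\sum_F(1-r_k(t_l))b_l^2\le\|x_k\|_F\Big(\sum_Ft_lb_l^2\Big)^{1/2}.
$$
By (2.7), $\|x_k\|_F^2\gtrsim V(K_1)\gtrsim R^2\lambda_{k_0}/\lambda_{K_1}$, whereas $\|x_{true}\|_F\lesssim R$. For large $C_1$, the error of every such $x_k$ exceeds the bound of Theorem 3.1. ∎

For lower bounds we use *blocks*. These are disjoint nonempty sets $F_1,\dots,F_N\subset I_{\le k_0}$ such that no value $t_l$ occurs in two of them. A *node* of $F_j$ is a value $\tau_j\in\{t_l:l\in F_j\}$. Let $\Lambda_j$ be the maximum, over all choices of one node per block, of
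$$
\prod_{q\ne j}\frac{\tau_q}{|\tau_q-\tau_j|}.
$$

**Lemma 3.3.** *For each $M\ge1$ there is a constant $M'$ for which the following holds w.h.p. If*
$$
\sum_{j=1}^N\frac{\Lambda_j}{\|z\|_{F_j}}\le\frac1{M'R},\tag{3.5}
$$
*then $k^*\ge N$, and $\|x-x_{true}\|>ME_{tsvd}$ for all $x\in\mathcal K_k$ with $k<N$.*

*Proof.* For such an $x$ we have $z-x=r(A^TA)z$ with $r(0)=1$ and $\deg r<N$. In each block choose the node at which $|r|$ is smallest. Then $|r(\tau_j)|\,\|z\|_{F_j}\le\|z-x\|_{I_{\le k_0}}$. Lagrange interpolation gives
$$
1=r(0)\le\sum_j\Lambda_j|r(\tau_j)|\le\frac{\|z-x\|_{I_{\le k_0}}}{M'R}.
$$
Thus $\|x-x_{true}\|\ge M'R-\|A^\dagger e\|_{I_{\le k_0}}$. For large $M'$ this exceeds both $ME_{tsvd}$ and $E_{lsqr}$, by Proposition 2.2 and Theorem 3.1. ∎

**Lemma 3.4.** *Let $\varepsilon>0$, assume (2.4), and let $1\le\nu\le c_i$. Then $I_i$ contains $\nu$ blocks, each of size at least $c_i/(4\nu)$, whose nodes always satisfy*
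$$
\prod_{q\ne j}\frac{\tau_q}{|\tau_q-\tau_j|}\le\Big(\frac{Ch(i)}\varepsilon\Big)^{\nu-1}\qquad(1\le j\le\nu).
$$

*Proof.* Take $\nu$ consecutive runs of $w=\lfloor c_i/\nu\rfloor$ indices, and keep the first $\lceil w/2\rceil$ indices of each run. Indices from the $q$th and $j$th blocks differ by at least $|q-j|w/2$. Hence
$$
|\tau_q-\tau_j|\ge|q-j|\,\frac{\varepsilon(\lambda_i-\lambda_{i+1})}{4\kappa\nu}.
$$
Now use $\lambda_i/(\lambda_i-\lambda_{i+1})\lesssim h(i)$ and
$$
(j-1)!\,(\nu-j)!\ge2^{1-\nu}(\nu-1)!,\qquad(\nu-1)!\ge(\nu/3)^{\nu-1}.\tag{3.6}
$$
This proves the bound. ∎

## 4. The semi-convergence of LSQR for severely ill-posed problems

Let $\sigma_i=\rho^{1-i}$, $a=2\log\rho$ and $\ell=\sqrt{L/a}$. For $K\le s$ and $0<\ell'\le\infty$, define successively for $i=K,K-1,\dots,1$
$$
S_i=\sum_{j=i+1}^K(j-i)\nu_j,\qquad
\nu_i=\min\Big\{c_i,\ 1+\Big\lfloor\frac{S_i}{\ell'^2}\Big\rfloor\Big\},
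\qquad\text{and put}\quad N(K,\ell')=\sum_{i=1}^K\nu_i.\tag{4.1}
$$
For $\ell'\le0$ we put $\nu_i=c_i$. Downward induction on $i$ shows that $N$ is nondecreasing in $K$ and nonincreasing in $\ell'$. The $S_i$ are distinct nonnegative integers, and $K-i\le\sqrt{2S_i}$.

**Theorem 4.1.** *Assume (2.1)–(2.3) with $\sigma_i=\rho^{1-i}$ and $\rho>1$. Let $0<\delta<1$ and $M\ge1$. There is an integer constant $C$ such that, under (2.5), the following hold with probability at least $1-\delta$.*

*(i) $E_{lsqr}\le CE_{tsvd}$ and $k^*\le N(k_0+C,\ell-C)$.*

*(ii) If the clusters are evenly spread, then $k^*\ge N(k_0-C,\ell+C)$. Moreover, for $k<N(k_0-C,\ell+C)$ every vector in $\mathcal K_k$ has error greater than $ME_{tsvd}$.*

*Proof.* By monotonicity of $N$, we may use different constants in different places.

(i) The error bound is Theorem 3.1. Take $K$ from Lemma 3.2 and $\ell'=\ell-C_1$, where $C_1=\max\{\bar\beta,1/a\}$. With $\nu_j$ from (4.1), let $p=\prod_{j\le K}p_j$, where
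$$
p_j(t)=\prod_{l\in I_j}(1-t/t_l)\quad\text{if }\nu_j=c_j,\qquad
p_j(t)=(1-t/\lambda_j)^{\nu_j}\quad\text{otherwise}.
$$
Its degree is $N(K,\ell')$, so it suffices to check (3.4).

On $I_{>K}$ we have $0\le p\le1$. Let $l\in I_i$ with $i\le K$. If $\nu_i=c_i$ or $\varepsilon=0$, then $p(t_l)=0$. Otherwise $0<\ell'<\infty$ and $S_i<\nu_i\ell'^2$, so $K-i\le\sqrt2\,\nu_i\ell'$.

The linear factors of $p_j(t_l)$ have modulus at most $1$ for $j<i$, and at most $\varepsilon$ for $j=i$. For $j>i$ their modulus is at most $\lambda_i/((1-\varepsilon)\lambda_j)\le\exp((a+2\varepsilon)(j-i))$. Hence
$$
\log|p(t_l)|+a\bar\beta(K-i)\le\nu_i\big(-a\ell^2+(a+2\varepsilon)\ell'^2+\sqrt2\,a\bar\beta\ell'\big).
$$
The right side is nonpositive, because $\ell^2=\ell'^2+2C_1\ell'+C_1^2$ and $2\varepsilon\ell'^2\le2\varepsilon L/a\le1/a$. This proves (3.4).

(ii) Now use (4.1) with $K=k_0-C_2$ and $\ell'=\ell+C_1$, where $C_1\ge\max\{1,6/a\}$. If $S_i<\ell'^2$, then $\nu_i=1$, and we take $I_i$ as one block. Otherwise $\varepsilon>0$, and we take $\nu_i$ blocks in $I_i$ from Lemma 3.4. This gives $N(K,\ell')$ blocks, for which we verify (3.5).

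Put $T_i=\sum_{j>i}\nu_j$ and $y_i=1+S_i/\ell'^2$. Since $\nu_j\le y_i$ for $j\ge i$,
$$
T_i^2\le2\sum_{j>i}\nu_j\sum_{i<q\le j}\nu_q\le2y_iS_i.
$$
Thus $T_i\le\sqrt2(\sqrt{S_i}+S_i/\ell')$ and $T_i\le\sqrt2\,\ell'y_i$. From $S_{i-1}=S_i+T_i+\nu_i$ we get
$$
y_{i-1}\le(1+3/\ell')y_i\le\exp(a/2)\,y_i.
$$
Consequently $\sum_{j<i}\nu_j\exp(-a(i-j))\lesssim y_i$.

Fix a node $\tau$ in cluster $i$, and let $\tau'$ be a node in cluster $j\ne i$. By (2.1), $|\tau-\tau'|\gtrsim\max\{\lambda_i,\lambda_j\}$. Therefore
$$
\frac{\tau'}{|\tau'-\tau|}\le
\begin{cases}C\exp(-a(j-i)),&j>i,\\ 1+C\exp(-a(i-j)),&j<i.\end{cases}
$$
Multiply these bounds and use Lemma 3.4. For a constant $C_0$ independent of $C_1$ and $C_2$, every block in $I_i$ satisfies
$$
\log\Lambda\le(\nu_i-1)(L+C_0)-aS_i+C_0\big(1+\sqrt{S_i}+S_i/\ell'\big).\tag{4.2}
$$

*Clusters with $S_i<\ell'^2$.* Here (4.2) gives $\log\Lambda\le-aS_i+C_0(1+2\sqrt{S_i})$. The $S_i$ are distinct integers, so these $\Lambda$ have a bounded sum. For large $C_2$, w.h.p. all these clusters satisfy
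$$
\|z\|_{I_i}\ge\|x_{true}\|_{I_i}-\|A^\dagger e\|_{I_{\le k_0}}\gtrsim\rho^{\beta C_2}R.
$$
Fix $C_2$ so that they contribute at most $1/(2M'R)$ to (3.5).

*Clusters with $S_i\ge\ell'^2$.* Here $\nu_i-1\le S_i/\ell'^2$ and $1\le\sqrt{S_i}\le S_i/\ell'$. Also $L=a\ell^2$ and $\ell'^2-\ell^2\ge C_1\ell'$. For $aC_1\ge4C_0$, (4.2) gives
$$
\log\Lambda\le-(aC_1-4C_0)S_i/\ell'\le-(aC_1-4C_0)\sqrt{S_i}.
$$
Apply Lemma 2.1 to each block $F\subset I_i$, with $\xi$ a small multiple of $2^{i-K}/\nu_i$. By a union bound, w.h.p. all these blocks satisfy
$$
\|z\|_F\gtrsim\frac{2^{i-K}\eta\sqrt{c_i}}{\nu_i^{3/2}\sigma_i}
\gtrsim\frac{2^{i-K}}{\nu_i^{3/2}}\Big(\frac i{k_0}\Big)^{d/2}\rho^{i-k_0}R.
$$
We have $k_0/i\le\exp(k_0-i)$, $k_0-i\le C_2+\sqrt{2S_i}$ and $\nu_i\le1+S_i$. So these clusters contribute at most
$$
\frac{C\exp(CC_2)}R\sum_{S\ge1}\exp\big(-(aC_1-C)\sqrt S\big).
$$
For large $C_1$ this is at most $1/(2M'R)$. Lemma 3.3 completes the proof. ∎

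The recursion can be solved for clusters of a fixed size and for large clusters.

**Corollary 4.2.** *Let $\varepsilon>0$ and let the clusters be evenly spread. On the event of Theorem 4.1 the following hold.*

*(a) If $c_i=c$ for all $i$, then, with an error term that also depends on $c$,*
$$
k^*=\sum_{j=0}^{c-1}(k_0-\zeta_j\ell)_++O(1),\qquad
\zeta_j=\sum_{q=1}^j\frac{\sqrt{q+1}-\sqrt{q-1}}{\sqrt q}.
$$

*(b) If $2C\le\ell\le k_0$ and all $c_i\ge\exp(3k_0/\ell)$, then*
$$
\log k^*=\frac{k_0}\ell+\log\ell+O\Big(1+\frac{k_0}{\ell^2}\Big).
$$

*Proof.* We evaluate $N(K,\ell')$ at $(K,\ell')=(k_0\pm C,\ell\mp C)$.

(a) If $\ell'\le0$, then $\ell\le C$ and $N=cK$, which agrees with the formula. Otherwise continue the recursion to all integers $i\le K$. For $0\le j<c$ let $w_j$ be the number of indices with $\nu_i\le j$. Then $N=\sum_{j<c}(K-w_j)_+$, and $K-w_j$ is the largest index with $S_i\ge j\ell'^2$.

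With $T_i$ as above, $S_{i-1}-S_i=T_{i-1}$ and
$$
T_{i-1}^2-T_i^2=2\nu_i(S_{i-1}-S_i)-\nu_i^2.
$$
Sum this identity over $K-w_j<i\le K$. Both the number of terms and the increments of $S_i$ are $O(1+\ell')$. Therefore
$$
T_{K-w_j}^2=2\int_0^{j\ell'^2}\big(1+\lfloor S/\ell'^2\rfloor\big)\,dS+O(1+\ell')=j(j+1)\ell'^2+O(1+\ell').
$$
So $T_{K-w_j}=\sqrt{j(j+1)}\,\ell'+O(1)$. Since $T_{K-w_j}-T_{K-w_{j-1}}=j(w_j-w_{j-1})$, we obtain $w_j=\zeta_j\ell'+O(1)$.

(b) Put $\omega=2\operatorname{arsinh}(1/(2\ell'))\le1/\ell'$. The numbers $Y_j=\cosh((j+\frac12)\omega)/\cosh(\omega/2)$ satisfy
$$
Y_j=1+\ell'^{-2}\sum_{0\le q<j}(j-q)Y_q,\qquad Y_j\le\exp(j\omega).
$$
Induction gives $1+\lfloor S_{K-j}/\ell'^2\rfloor\le Y_j\le\exp(3k_0/\ell)$ for $j<K$. Hence the bound $c_i$ in (4.1) has no effect, and $\nu_{K-j}\le Y_j$.

For $j\le\ell'$ we have $\nu_{K-j}\ge1\ge Y_j/6+1/2$. For $j>\ell'$, induction then gives
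$$
\nu_{K-j}\ge\frac{S_{K-j}}{\ell'^2}\ge\frac{Y_j-1}6+\frac1{2\ell'^2}\sum_{0\le q\le\ell'}(j-q)\ge\frac{Y_j}6.
$$
So $N\asymp\sum_{j<K}Y_j=\sinh(K\omega)/\sinh\omega$. Finally, $\omega=1/\ell+O(\ell^{-2})$, $\sinh\omega\asymp1/\ell$ and $K\omega\gtrsim1$. ∎

*Remark 4.1.* If $k_0\le\sqrt2\,\ell-3C$, all $\nu_i$ equal one, and the two bounds become $|k^*-k_0|\le C$. This includes exact multiplicities. Beyond this range, Corollary 4.2 shows that splitting destroys the bound $k^*\le k_0$, although the order of accuracy is unchanged.

*Remark 4.2.* The iterates of LSMR, CGME and hybrid LSQR lie in $\mathcal K_k$. By Theorem 4.1(ii), none of these methods avoids the delay.

## 5. The semi-convergence of LSQR for moderately and mildly ill-posed problems

**Theorem 5.1.** *Assume (2.1)–(2.3) with $\sigma_i=i^{-\alpha}$, $2\alpha>d+1$ and $2\alpha\beta>1$. Put*
$$
N_*=k_0^{\alpha/(\alpha+1)}+\min\Big\{(k_0/L)^\alpha,\ (ck_0^{d+1})^{\alpha/(\alpha+d+1)}\Big\}.
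$$
*Let $0<\delta<1$ and $M\ge1$. There is a constant $C$ such that, under (2.5), the following hold with probability at least $1-\delta$.*

*(i) $E_{lsqr}\le CE_{tsvd}$ and $k^*\le CN_*$.*

*(ii) If the clusters are evenly spread, then $k^*\ge N_*/C$. Moreover, for $k<N_*/C$ every vector in $\mathcal K_k$ has error greater than $ME_{tsvd}$.*

*Proof of (i).* The error bound is Theorem 3.1. Take $K\asymp k_0$ from Lemma 3.2. For an integer $1\le J\le K$, choose an odd $w$ between $\sqrt2(K/J)^\alpha$ and $4(K/J)^\alpha$. Let $\mathcal C_w$ be the Chebyshev polynomial of degree $w$, and put
$$
\phi(t)=\Big(\frac{\mathcal C_w(u)}{wu}\Big)^{2\bar\beta},\qquad u=\sqrt{t/\lambda_J}.
$$
This is a polynomial in $t$ of degree less than $\bar\beta w$, and $\phi(0)=1$.

On $[0,1]$ we have $|\mathcal C_w(u)|\le\min\{1,wu\}$, so $\phi$ satisfies (3.4) on $I_{\ge J}$. For $u\ge1$ we have $\mathcal C_w(u)\le(2u)^w$. Hence
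$$
\phi(t_l)\le(\lambda_K/\lambda_i)^{\bar\beta}\big(2(J/i)^\alpha\big)^{2\bar\beta w}\qquad(l\in I_i,\ i<J).\tag{5.1}
$$
We cancel this growth in two ways. In both, the extra factors lie in $[0,1]$ on $I_{\ge J}$.

First, $p=\phi\prod_{l\in I_{<J}}(1-t/t_l)$ satisfies (3.4) and has degree $\lesssim c(J-1)^{d+1}+(K/J)^\alpha$. The choice $J=\lceil(K^\alpha/c)^{1/(\alpha+d+1)}\rceil$ gives degree $\lesssim(cK^{d+1})^{\alpha/(\alpha+d+1)}$.

Second, let $\varepsilon>0$ and $J\le L/(8\alpha)$. Take $p=\phi\prod_{j<J}(1-t/\lambda_j)^{\nu_j}$ with
$$
\nu_j=\lceil\xi(1+\log(J/j))\rceil,\qquad\xi=\frac{4\alpha J+4\bar\beta(1+\alpha)w}L.
$$
Then $\sum_j\nu_j\le J(1+2\xi)\lesssim J+w$. For $l\in I_i$ with $i<J$, (5.1) gives
$$
\log\frac{|p(t_l)|}{(\lambda_K/\lambda_i)^{\bar\beta}}
\le\Big(1+\log\frac Ji\Big)\big(-\xi L+2\alpha J(1+2\xi)+2\bar\beta(1+\alpha)w\big)\le0.
$$
So (3.4) holds with degree $\lesssim J+(K/J)^\alpha$. The same conclusion holds for $\varepsilon=0$, with $\nu_j=1$, and for $J=1$, with $p=\phi$. The choice
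$$
J=\max\big\{1,\big\lfloor\min\{K^{\alpha/(\alpha+1)},L/(8\alpha)\}\big\rfloor\big\}
$$
gives degree $\lesssim K^{\alpha/(\alpha+1)}+(K/L)^\alpha$.

The smaller of the two degrees is $\lesssim N_*$, and Lemma 3.2 applies. ∎

*Proof of (ii).* Put $\gamma=1/(4\alpha)$ and $X=k_0/C_2$. For an integer $1\le J\le X$ let $N=\lfloor(X/J)^\alpha\rfloor$, so that $X/4\le JN^{1/\alpha}\le X$. We construct at least $N$ blocks satisfying (3.5), provided that
$$
N\le J,\qquad\text{or}\qquad J\ge\max\{L,H\}\ \text{ and }\ N\le cJ^{d+1}/\kappa.\tag{5.2}
$$
The nodes will be compared with the squares $1,4,9,\dots$, whose Lagrange weights at zero are at most two.

*Step 1: group sizes.* Let $G(\mu)=J(N/\mu)^{2\gamma}$. Start with $\mu_1=\nu_1=1$. As long as $\mu_q<N$, put
$$
\nu_{q+1}=\max\{1,\lfloor\mu_q/G(\mu_q)\rfloor\},\qquad\mu_{q+1}=\mu_q+\nu_{q+1}.
$$
Let $\bar q$ be the last index. The $\nu_q$ are nondecreasing, and
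$$
\nu_q\le\max\{1,N/J\},\qquad\mu_{q+1}\le2\mu_q,\qquad N\le\mu_{\bar q}<2N.
$$
Group $q$ will consist of the blocks numbered $\mu_q-\nu_q+1,\dots,\mu_q$.

*Step 2: positions.* Let $\psi(\mu)=(\mu/N)^\gamma-1/\mu$ and $g_q=H(\psi(\mu_{q+1})-\psi(\mu_q))$. Then $g_q>0$ and $\sum_qg_q\le3H$. Define $i_{\bar q}=J$ and
$$
i_q=\Big\lceil\big(i_{q+1}(1+\mu_{q+1}^{-2})+1\big)\Big(\exp(g_q/2)\frac{\mu_{q+1}}{\mu_q}\Big)^{1/\alpha}\Big\rceil.
$$
Clearly $i_q\ge J$ and $i_q\ge J(N/\mu_q)^{1/\alpha}$. Since $\nu_{q+1}\ge\mu_q/(2G(\mu_q))$,
$$
\sum_{q<\bar q}\frac1{i_q}\le2\sum_{q<\bar q}\frac{\nu_{q+1}}{\mu_q}\Big(\frac{\mu_q}N\Big)^{2\gamma}
\le4\int_0^{2N}\Big(\frac\mu N\Big)^{2\gamma}\frac{d\mu}\mu\lesssim1.
$$
Hence $\prod_q(1+\mu_q^{-2}+2/i_q)\lesssim1$, and the recursion gives
$$
i_q\le\exp(CH)\,J(N/\mu_q)^{1/\alpha}.\tag{5.3}
$$

If $\nu_q=1$, the block of group $q$ is the union of the $I_i$ with $i_q\le i\le i_q(1+\mu_q^{-2})$. If $\nu_q\ge2$, the second alternative in (5.2) holds. Then $\varepsilon>0$ and $\nu_q\le c_{i_q}$, and we take $\nu_q$ blocks in $I_{i_q}$ from Lemma 3.4.

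All clusters used have index at most $K:=2\exp(CH)X$. We will choose $C_2$ so that $K\le k_0$. By (2.1) and the definition of $i_q$, nodes $\tau$ of group $q$ and $\tau'$ of group $q+1$ satisfy
$$
\tau'/\tau\ge\exp(g_q)(\mu_{q+1}/\mu_q)^2.\tag{5.4}
$$

*Step 3: Lagrange weights.* Fix a node $\tau$ of group $q$, and write $\mu=\mu_q$ and $\nu=\nu_q$. For $j>\mu$, (5.4) gives $\tau_j/\tau\ge(j/\mu)^2$. So the later groups contribute to $\Lambda$ a factor of at most
$$
\prod_{j>\mu}\frac{j^2}{j^2-\mu^2}=\binom{2\mu}\mu.
$$
If block $j$ is in a group $p<q$, then $\mu_p\le j+\nu-1<\mu$, and
$$
\frac\tau{\tau_j}-1\ge\exp(g_p+\dots+g_{q-1})\Big(\frac{\mu^2}{(j+\nu-1)^2}-1\Big).
$$
Put $\Gamma=\sum_{p<q}g_p\mu_p$. The earlier groups contribute at most
$$
\exp(-\Gamma)\prod_{j=\nu}^{\mu-1}\frac{j^2}{\mu^2-j^2}
\le2\exp(-\Gamma)\binom{2\mu}\mu^{-1}\Big(\frac{3\mu}\nu\Big)^{2(\nu-1)}.
$$
Here we used (3.6) and the identity $\prod_{j=1}^{\mu-1}j^2/(\mu^2-j^2)=2/\binom{2\mu}\mu$. Together with Lemma 3.4 this yields
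$$
\Lambda\le2\exp(-\Gamma)\Big(\frac{Ci_q\mu^2}{\varepsilon\nu^2}\Big)^{\nu-1},\tag{5.5}
$$
where the last factor is absent if $\nu=1$. Since $\mu_{p+1}\le2\mu_p$,
$$
\Gamma\ge\frac H2\int_1^\mu u\psi'(u)\,du=\frac H2\log\mu+\frac{H\gamma(\mu^{1+\gamma}-1)}{2(1+\gamma)N^\gamma}.\tag{5.6}
$$

Suppose that $\nu\ge2$. Then $\nu\asymp\mu/G(\mu)$. By (5.3) and $J\ge\max\{L,H\}$, the logarithm of the last factor in (5.5) is
$$
\lesssim\frac\mu J\Big(\frac\mu N\Big)^{2\gamma}\Big(L+H+\log J+\log\frac{4N}\mu\Big)
\lesssim\mu\Big(\frac\mu N\Big)^\gamma,
$$
with constants independent of $H$. The last term of (5.6) is $\gtrsim H\mu(\mu/N)^\gamma$. For large $H$, every block of every group $q$ therefore satisfies
$$
\Lambda\le2\mu_q^{-H/2}.\tag{5.7}
$$

*Step 4: the data on the blocks.* Apply Lemma 2.1 to block $j$, with $\xi$ a small multiple of $j^{-2}$. By a union bound, w.h.p. $\|b\|_F^2\gtrsim\mu_q^{-4}\,\mathbb E\|b\|_F^2$ for all $q$ and all blocks $F$ of group $q$.

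If $\nu_q=1$, the block contains at least $i_q/\mu_q^2$ clusters, all with indices in $[i_q,2i_q]$. By (2.3),
$$
\|z\|_F^2\gtrsim\mu_q^{-6}i_q^{1-2\alpha\beta}\ge\mu_q^{-6}K^{1-2\alpha\beta}.
$$
If $\nu_q\ge2$, then $\mu_q\ge G(\mu_q)$, which implies $\mu_q^4\ge JN^{1/\alpha}\ge X/4$. By (2.5) we may assume $k_0\ge16C_2^2$, so that $k_0\le\mu_q^8$. The definition of $k_0$ now gives
$$
\|z\|_F^2\ge\|b\|_F^2\gtrsim\mu_q^{-5}c\eta^2\ge\mu_q^{-5}(k_0+1)^{-2\alpha(1+\beta)-d}\gtrsim\mu_q^{-C}.
$$
In both cases $\|z\|_F\gtrsim\mu_q^{-C}K^{1/2-\alpha\beta}$, with constants independent of $H$ and $C_2$.

Fix $H$ so large that (5.7) holds and $H/2\ge C+2$. Since $R=k_0^{1/2-\alpha\beta}$,
$$
\sum_j\frac{\Lambda_j}{\|z\|_{F_j}}\lesssim K^{\alpha\beta-1/2}\sum_jj^{-2}\lesssim\frac{(K/k_0)^{\alpha\beta-1/2}}R.
$$
Now fix $C_2$ so large that $K\le k_0$ and (3.5) holds.

*Step 5: the choice of $J$.* The value $J=\lceil X^{\alpha/(\alpha+1)}\rceil$ satisfies the first alternative in (5.2) and gives $N\gtrsim k_0^{\alpha/(\alpha+1)}$. For $\varepsilon>0$, consider also
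$$
J=\big\lceil\max\{L,\ H,\ (\kappa X^\alpha/c)^{1/(\alpha+d+1)}\}\big\rceil.
$$
Since $L\ge\log2$, the number $(X/J)^\alpha$ is comparable to the minimum in $N_*$. If $J\le X$, the second alternative in (5.2) holds and $N\asymp(X/J)^\alpha$. If $J>X$, that minimum is bounded, and the first choice suffices. Thus one of the choices gives $N\gtrsim N_*$, and Lemma 3.3 completes the proof. ∎

*Remark 5.1.* Let the clusters be evenly spread. Then $k^*\asymp k_0^{\alpha/(\alpha+1)}$ if their sizes are bounded, or if $L\gtrsim k_0^{\alpha/(\alpha+1)}$. For fixed $\varepsilon>0$ and $c\ge k_0^\alpha$, the order is $k_0^\alpha$ instead. For a moderately ill-posed problem, $k^*$ can thus be either much smaller or much larger than $k_0$.

## 6. The rank $k$ approximations and the Ritz values

Golub–Kahan bidiagonalization produces the rank $k$ matrix $P_{k+1}B_kQ_k^T=AQ_kQ_k^T$. The columns of $Q_k$ are an orthonormal basis of $\mathcal K_k$, and the nonzero singular values of this matrix are the Ritz values.

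Let $\widehat A$ be obtained from $A$ by replacing every singular value in cluster $i$ by $\sigma_i$. Then $(\widehat A,b)$ is a problem of the kind treated in [10], and we mark its quantities with hats. Put $\Pi_k=\lambda_1\cdots\lambda_k$.

**Theorem 6.1.** *Assume (2.1)–(2.3) and (2.5). There is a constant $C$ such that, with probability at least $1-\delta$, the following hold for all $1\le k<s$.*

*(i) We have*
$$
\|P_{k+1}B_kQ_k^T-\widehat P_{k+1}\widehat B_k\widehat Q_k^T\|\le C^k\frac\varepsilon{\Pi_k}\sigma_{k+1},
$$
*and the same bound holds for each $|\theta_j^{(k)}-\widehat\theta_j^{(k)}|$.*

*(ii) Suppose that there are $l,l'\in I_1$ with $|t_l-t_{l'}|\ge\varepsilon/\kappa$ at which the coordinates of $b_{true}$ have modulus at least $1/\kappa$. If $k\ge C$ and $C^k\Pi_k\le\varepsilon\le C^{-k}$, then $\theta_2^{(j)}>\sigma_2$ at every step $j\ge k$.*

*Proof.* Since $c\eta^2\le1$, w.h.p. $\|A^Tb\|\le\|\widehat A^Tb\|\lesssim1$. By Lemma 2.1 and a union bound, w.h.p. $\sigma_j\|b\|_{I_j}\ge C^{-j}$ for all $j$.

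(i) A unit vector of $\widehat{\mathcal K}_k$ has the form $\widehat y=f(\widehat A^T\widehat A)\widehat A^Tb$ with $\deg f<k$. It follows that $|f(\lambda_j)|\le C^k$ for $j\le k$.

For distinct $i,j\le k$, the ratio $|\lambda_i-\lambda_j|/\lambda_i$ is at least $1-\rho^{-2}$ in the geometric case and at least $|i-j|/k$ in the power case. By (3.6), $\prod_{i\le k,\,i\ne j}|\lambda_i-\lambda_j|\ge C^{-k}\Pi_k$. Lagrange interpolation at $\lambda_1,\dots,\lambda_k$ now gives $|f|+|f'|\le C^k/\Pi_k$ on $[0,1]$.

Let $y=f(A^TA)A^Tb\in\mathcal K_k$. For $l\in I_i$,
$$
|\sqrt{t_l}f(t_l)-\sigma_if(\lambda_i)|\le\sigma_i\,\varepsilon C^k/\Pi_k,
$$
so $\|y-\widehat y\|\le\varepsilon C^k/\Pi_k$ after enlarging $C$. Both Krylov subspaces have dimension $k$, so the same bound holds for $\|Q_kQ_k^T-\widehat Q_k\widehat Q_k^T\|$. The first claim follows from $\|A-\widehat A\|\le\varepsilon$ and $\sigma_{k+1}\ge C^{-k}$. The second follows from Weyl's inequality.

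(ii) The polynomial $\chi(t)=\prod_j(t-(\theta_j^{(k)})^2)$ minimizes $\langle\chi,\chi\rangle$ among monic polynomials of degree $k$. Put $g=(\lambda_1-\lambda_2)/2$, and suppose that $\theta_2^{(k)}\le\sigma_2$. Then $|\chi|\ge\varepsilon g^{k-1}/(2\kappa)$ at $t_l$ or at $t_{l'}$. By Lemma 2.1, w.h.p. $|b_l|,|b_{l'}|\gtrsim1$. Hence $\langle\chi,\chi\rangle^{1/2}\gtrsim\varepsilon g^k$.

Fix a constant $J$ with $\lambda_J\le g/2$. For $k>2J$, compare $\chi$ with
$$
\widetilde\chi(t)=\prod_{j\le J}(t-\lambda_j)\prod_{j\le k-J}(t-\lambda_j).
$$
On cluster $i$ we have, for a constant $C_0$,
$$
|\widetilde\chi|\le
\begin{cases}
\varepsilon^2,&i\le J,\\
\varepsilon\lambda_J^{k-2J-1},&J<i\le k-J,\\
\Pi_{k-J}\le C_0^k\Pi_k,&i>k-J.
\end{cases}
$$
For large $C$, the assumption on $\varepsilon$ makes all three bounds $\lesssim\varepsilon(g/2)^k$. Thus $\langle\widetilde\chi,\widetilde\chi\rangle^{1/2}\lesssim\varepsilon(g/2)^k$, which contradicts minimality for $k\ge C$. Finally, $\theta_2^{(j)}$ is nondecreasing in $j$ by Cauchy interlacing. ∎

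*Remark 6.1.* We have $\Pi_k=\rho^{-k(k-1)}$ or $\Pi_k=(k!)^{-2\alpha}$. As $\varepsilon\to0$, with $s$ large enough, both parts of the theorem therefore point to the step
$$
\sqrt{L/\log\rho}+O(1)\qquad\text{or}\qquad(1+o(1))\frac L{2\alpha\log L},
$$
respectively. Before this step, estimates for the rank $k$ approximations and Ritz values of $\widehat A$ carry over to $A$, with an error that is a small fraction of $\sigma_{k+1}$. After it, under the hypothesis of (ii), the interlacing $\sigma_{j+1}<\theta_j^{(k)}<\sigma_j$ of [10, Theorem 5.3] fails, however large $\rho$ or $\alpha$ is.

## 7. Conclusions

Within the model (2.1)–(2.3), and under (2.5), the full regularization of LSQR, up to a constant factor, survives the splitting of multiple singular values. The interlacing of the Ritz values and the bound $k^*\le k_0$ need not survive. For evenly spread clusters, Theorems 4.1 and 5.1 give matching upper and lower bounds on $k^*$, and the lower bounds apply to every method that uses the same Krylov subspaces.

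We have not shown that the constant in $E_{lsqr}\le CE_{tsvd}$ can be taken to be one. Rounding errors, practical stopping rules and cluster sizes outside (2.2) are not covered.

## References

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986).

[2] E. Carson, J. Liesen and Z. Strakoš, *Towards understanding CG and GMRES through examples*, arXiv:2211.00953.

[3] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

[4] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989).

[5] M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, 1995.

[6] Y. Huang and Z. Jia, *Some results on the regularization of LSQR for large-scale discrete ill-posed problems*, Sci. China Math., 60 (2017).

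[7] L. Hucker and M. Reiß, *Early stopping for conjugate gradients in statistical inverse problems*, arXiv:2406.15001.

[8] Z. Jia, *Approximation accuracy of the Krylov subspaces for linear discrete ill-posed problems*, arXiv:1805.10132.

[9] Z. Jia, *The low rank approximations and Ritz values in LSQR for linear discrete ill-posed problems*, arXiv:1811.03454.

[10] Z. Jia, *The Krylov subspaces, low rank approximations and Ritz values of LSQR for linear discrete ill-posed problems: the multiple singular value case*, arXiv:2003.09259.

[11] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, *Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales*, arXiv:2111.03137.

[12] C. Musco, C. Musco and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, arXiv:1708.07788.

[13] A. S. Nemirovskii, *The regularizing properties of the adjoint gradient method in ill-posed problems*, USSR Comput. Math. Math. Phys., 26 (1986).

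[14] A. S. Nemirovskii and B. T. Polyak, *Iterative methods for solving linear ill-posed problems under precise information I, II*, Engrg. Cybernetics, 22 (1984).

[15] Y. Notay, *On the convergence rate of the conjugate gradients in presence of rounding errors*, Numer. Math., 65 (1993).

[16] D. P. O'Leary, Z. Strakoš and P. Tichý, *On sensitivity of Gauss–Christoffel quadrature*, Numer. Math., 107 (2007).

[17] C. C. Paige and M. A. Saunders, *LSQR: an algorithm for sparse linear equations and sparse least squares*, ACM Trans. Math. Software, 8 (1982).

[18] M. Sinha, *Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model*, arXiv:2609.08066.

[19] P. Soliman, F. Cumaru and A. Heinlein, *Sharpened PCG iteration bound for high-contrast heterogeneous scalar elliptic PDEs*, arXiv:2511.12726.

[20] A. van der Sluis and H. A. van der Vorst, *The convergence behavior of Ritz values in the presence of close eigenvalues*, Linear Algebra Appl., 88/89 (1987).

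[21] M. Velikanov and D. Yarotsky, *Tight convergence rate bounds for optimization under power law spectral conditions*, arXiv:2202.00992.
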